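# Non-Convergence and Sharp Rates for Gradient-Based Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Quantum Hamiltonian Descent (QHD), introduced by Leng and Shi, adds a squared gradient norm with weight $\beta$ to the QHD Hamiltonian. For $\beta>0$, its $O(t^{-2})$ convergence rate is known only under an extra hypothesis on the gradient norm. We determine what happens on smooth convex functions without that hypothesis. For every $\beta>0$, there is a $C^\infty$ convex function on $\mathbb R^4$, with Lipschitz gradient and an attained minimum, on which the expected objective value does not converge to the minimum. This happens for every initial state outside a closed hyperplane. If the set of minimizers is bounded, we prove convergence at rate $O(1/\log t)$, which is optimal up to a power of $\log\log t$. Finally, a decaying weight $\beta(t)\propto t^{-a}$ restores a uniform $O(t^{-2})$ rate when $a>1$, while no uniform rate exists when $a<1$.

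## 1 Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^d}f(x).$$
We write $f\in\mathcal F_L$ if $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f(0)=\min f=0$. On this class, the continuous-time limit of Nesterov's method,
$$\ddot X+\tfrac3t\dot X+\nabla f(X)=0,$$
satisfies $f(X(t))=O(t^{-2})$ (Su et al., 2016). Quantizing this flow gives QHD (Leng et al., 2023), which has the same rate.

To bring gradient information into the quantum dynamics, Leng and Shi (2025) proposed **gradient-based QHD**. It is the evolution $i\partial_t\Psi=\hat H(t)\Psi$, $\Psi(T_0)=\Psi_0$, where
$$\hat H(t)=\frac12\big\|t^{-3/2}(-i\nabla)+\alpha t^{3/2}\nabla f\big\|^2+\frac\beta2t^3G+(t^3+\gamma t^2)f,\qquad G=\|\nabla f\|^2.\tag{1}$$
Its output is a sample $X_t\sim|\Psi(t)|^2$. For $\beta=0$, their Theorem 1 gives $\mathbb E f(X_t)=O(t^{-2})$. For $\beta>0$, they obtain $\mathbb E\,G(X_t)=O(t^{-2})$ provided that
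$$G(x)\le x\cdot\nabla G(x).\tag{2}$$

*What does the gradient-norm term do on a general smooth convex function?* One might expect it to be harmless. The penalized function $F=f+\frac\beta2G$ satisfies, almost everywhere,
$$f\le F\le(1+\beta L)f,\qquad \|\nabla F-\nabla f\|\le\beta L\|\nabla f\|,\qquad \nabla F\cdot\nabla f\ge\|\nabla f\|^2.$$
Thus $F$ has no spurious critical points and is close to $f$ when $\beta L$ is small. We show that every $\beta>0$ can nevertheless destroy convergence.

### 1.1 Warm-up: a helical groove

The following heuristic guides our construction. Take $f_0(y,z)=\frac\lambda2\|y\|^2+\varphi(z)$ with $y\in\mathbb R^2$, and let a particle circle the axis $y=0$ at radius $r$. The force on it is $-(I+\beta\nabla^2f)\nabla f$.

Along a curve, we can change the Hessian of a convex function while keeping its value and gradient. If $\|\nabla\varphi\|\ll\beta r$, a small change cancels the force in the $z$-direction. The particle then follows a helical groove of $F$ and descends only as fast as friction removes its energy:
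$$\frac{d}{dt}\varphi(z)\asymp-\frac{r^2}{t}.$$
The natural time variable is therefore $\log t$. If the groove leads into regions where $\nabla\varphi$ is very small, then $\int r^2\,dt/t$ can be finite, and the descent is never completed.

Neighboring turns of the groove are about $t^{-1}$ apart, while a quantum wave packet has transverse width about $t^{-3/2}$. This leaves enough room to trap a quantum state for all time.

### 1.2 Overview of contributions

- For constant $\beta>0$, we prove upper and lower bounds that match up to powers of $\log\log t$ (Theorems 2 and 4). Each lower bound holds for one fixed function, at all large times, and for generic initial states.

| Objective | Worst case of $\mathbb Ef(X_t)$ | Worst case of $\min_{s\le t}\mathbb E\,G(X_s)$ |
|---|---|---|
| $f\in\mathcal F_L$ | does not tend to $0$ | $1/\log t$ |
| $f\in\mathcal F_L$, bounded set of minimizers | $1/\log t$ | $1/\log^2t$ |

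- We show that a nonincreasing weight with $\int^\infty t\beta(t)^2dt<\infty$ gives an $O(t^{-2})$ rate on all of $\mathcal F_L$, without (2). For power laws, the threshold $\beta(t)\propto1/t$ is sharp (Theorem 5).

**Organization.** Section 2 reviews earlier work. Section 3 simplifies the dynamics and records the identities we need. Section 4 contains the results, and Section 5 lists what remains open. The technical proofs are in the appendices.

## 2 Related work

**Nesterov's ODE.** Cabot et al. (2009) study vanishing damping for convex and non-convex potentials. For convex potentials, trajectories can have infinite length (Ryu, 2026), and they can fail to converge when the damping constant is below $3$ (Morteza, 2026a,b). In these examples the objective values still converge to the minimum. Our base function $\varphi_p$ is a variant of Morteza's widening valley $\|z\|_p-z_1$.

Ochoa et al. (2025) prove instability under non-conservative forces, and arXiv:2612.32513 gives sufficient conditions for convergence under gradient errors. The perturbation considered here is conservative and is determined by $f$ itself.

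**Quantum Hamiltonian Descent.** The analysis of QHD has been extended to non-smooth objectives (Leng et al., 2025), query complexity (Chakrabarti et al., 2025), and geodesically convex objectives (Herman et al., 2026). To our knowledge, the conditional theorem of Leng and Shi is the only earlier convergence result for the continuous-time dynamics (1) with $\beta>0$, and no slow or non-convergent example was known.

**Techniques.** Changing second derivatives along a submanifold while preserving an open condition is an instance of Gromov's local flexibility (Bär and Hanke, 2022). We need a quantitative version and prove it directly. Spiral grooves are familiar from non-convex counterexamples for gradient flow (Absil et al., 2005). We also use Gaussian wave packets (Hepp, 1974; Hagedorn, 1980), their concentration on stable orbits (Ralston, 1976), and Cook's (1957) argument for passing to infinite time.

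## 3 Gradient-based Hamiltonian dynamics

Throughout, $L,T_0>0$ and $\alpha,\gamma$ are fixed, with $\omega:=\gamma-3\alpha\ge0$. This includes the range analyzed by Leng and Shi. States have norm one. A state is *regular* if $\Psi_0\in H^2$ and $\|x\|^2\Psi_0\in L^2$. In this section, $\beta\ge0$ may be any nonincreasing $C^1$ function of $t$.

### 3.1 Removing the vector potential

The vector potential in (1) is a gradient, so the usual gauge transformation removes it. The function $\Phi=e^{i\alpha t^3f}\Psi$ has the same modulus as $\Psi$ and solves
$$i\partial_t\Phi=\Big(-\frac{\Delta}{2t^3}+t^3V_t\Big)\Phi,\qquad V_t=\Big(1+\frac\omega t\Big)f+\frac\beta2G.\tag{3}$$
The transformation preserves regularity. The corresponding classical flow is
$$\ddot x+\tfrac3t\dot x+\nabla V_t(x)=0,\qquad \nabla V_t=\big(1+\tfrac\omega t+\beta\nabla^2f\big)\nabla f.\tag{4}$$
We will use the standard inequalities
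$$G\le2Lf,\qquad x\cdot\nabla f\ge f+\frac{G}{2L},\qquad \|\nabla f\|\le L\|x\|.\tag{5}$$
In particular, $f\le V_t\le Cf$.

### 3.2 Energy and virial identities

Let $\langle\cdot\rangle$ denote expectation in $\Phi(t)$. For a vector field $Z$, define
$$\hat v=-it^{-3}\nabla,\qquad K=\|\hat v\Phi\|^2,\qquad E=\tfrac12K+\langle V_t\rangle,\qquad M_Z=\operatorname{Re}\langle Z\Phi,\hat v\Phi\rangle .$$

**Lemma 1.** *For $f\in\mathcal F_L$, equation (3) has a unitary propagator. For regular initial states:*

1. *$\dot E=-3K/t+\langle\partial_tV_t\rangle\le-3K/t$, and $\frac d{dt}\langle\|x\|^2\rangle=2M_x$.*
2. *If $Z$ is a smooth gradient field with bounded first and second derivatives, then*
$$\dot M_Z+\frac3tM_Z=\langle\hat v\Phi,(\nabla Z)\hat v\Phi\rangle+\frac{\operatorname{Re}\langle\Phi,\nabla(\operatorname{div}Z)\cdot\nabla\Phi\rangle}{2t^6}-\langle Z\cdot\nabla V_t\rangle .$$
3. *If $\beta$ is constant, then $\sup_t\langle f^2\rangle<\infty$.*

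The proof is in Appendix A.

## 4 Convergence analysis

### 4.1 Case 1: general smooth convex functions

**Theorem 2.** *Let $\beta>0$ be constant.*

*(a) For every $f\in\mathcal F_L$ and every regular initial state, $\int_{T_0}^\infty\mathbb E\,G(X_t)\,dt/t<\infty$. In particular, $\min_{s\le t}\mathbb E\,G(X_s)=O(1/\log t)$.*

*(b) There are $f\in\mathcal F_L\cap C^\infty(\mathbb R^4)$, a state $\Psi_*$, and $c_0>0$ such that every initial state $\Psi_0$ satisfies*
$$\liminf_{t\to\infty}\ \mathbb P\Big[f(X_t)\ge c_0,\ \ G(X_t)\ge\frac{c_0}{\log t\,(\log\log t)^2}\Big]\ge|\langle\Psi_*,\Psi_0\rangle|^2.$$

**Remark 1.** By density, there are states in $C_c^\infty$ whose failure probability is arbitrarily close to $1$. A Gaussian initial state also fails with positive probability for almost every choice of its center. Indeed, its overlap with $\Psi_*$ is a real-analytic function of the center. This function is not identically zero, because the Fourier transform of a Gaussian has no zeros.

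*Proof of (a).* Put $T_j=2^jT_0$ and $E_j=E(T_j)$, and let a bar denote the time average over $[T_j,T_{j+1}]$. By Lemma 1, $\bar K\le\frac23(E_j-E_{j+1})$.

On this interval, let $Z$ be the convolution of $\nabla f$ with a Gaussian of width $1/T_j$. Then
$$0\preceq\nabla Z\preceq LI,\qquad\|Z-\nabla f\|\le C/T_j,\qquad\|\nabla\operatorname{div}Z\|\le CT_j.$$
By (4), $Z\cdot\nabla V_t\ge G-C\sqrt G/T_j$. Since $E$ is nonincreasing, $K$, $\langle G\rangle$ and $M_Z$ are bounded uniformly in $j$. The second term on the right of the virial identity is $O(T_j^{-2})$. Averaging that identity gives
$$\overline{\langle G\rangle}\le L\bar K+C2^{-j}\le C(E_j-E_{j+1}+2^{-j}).\tag{6}$$
Summing over $j$ proves (a). ∎

Part (b) follows from a general trapping lemma. We write
$$\lambda=L/10,\qquad\sigma=\log t,\qquad D=t\,\frac d{dt}=\frac{d}{d\sigma},$$
and let $\tilde O$ hide powers of $\log t$. Given a function $\varphi$ on $\mathbb R^m$ and a smooth path $\zeta(t)$ defined for large $t$, put $e=-D[\varphi(\zeta)]$. Let $\mu(t)$ be the least eigenvalue of $\nabla^2\varphi(\zeta(t))$. We call $(\varphi,\zeta)$ a *slow pair* if the following conditions hold.

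- **(H1)** $\varphi\in\mathcal F_\lambda$ is $C^\infty$, with bounded derivatives of every order $\ge2$. The path tends to $0$ or to infinity, and $D^k\zeta=\tilde O(1)$ for $k\ge0$.
- **(H2)** $e$ and $\mu$ are positive, with $1/e+1/\mu=\tilde O(1)$. Moreover, $e\to0$ and $D^ke=o(e)$ for $k\ge1$.
- **(H3)** $D^k[\nabla\varphi(\zeta)]=o(\sqrt e)$ and $D^k[\nabla^j\varphi(\zeta)]\to0$ for $k\ge0$ and $j\ge2$.

**Lemma 3 (Trapping).** *Let $\beta>0$ be constant and let $(\varphi,\zeta)$ be a slow pair. There are $f\in\mathcal F_L$ on $\mathbb R^2\times\mathbb R^m$, a state $\Psi_*$, and $c_1>0$ such that every initial state satisfies*
$$\liminf_{t\to\infty}\ \mathbb P\big[f(X_t)\ge\varphi(\zeta(t)),\ \ G(X_t)\ge c_1e(t)\big]\ge|\langle\Psi_*,\Psi_0\rangle|^2 .$$
*The set of minimizers of $f$ is $\{0\}\times\arg\min\varphi$. The function $f$ is $C^\infty$ away from the origin, and everywhere if $\zeta\to\infty$.*

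The proof is in Appendix B.

*Proof of Theorem 2(b).* Fix a smooth convex function $\phi$ with $\phi(u)=0$ for $u\le1$ and $\phi(u)=u-2$ for $u\ge3$. For even $p\geq 2$, set
$$N_p(z)=(1+z_1^p+z_2^p)^{1/p},\qquad\varphi_p(z)=\varepsilon\,\phi(N_p(z)-z_1).$$
Since $N_p$ is convex and $\nabla^jN_p=O(N_p^{1-j})$, the function $\varphi_p$ satisfies the first sentence of (H1) for small $\varepsilon>0$.

Given $\zeta_1\ge1$ and $\tau\in[4,5]$, define
$$\zeta_2=\big((\zeta_1+\tau)^p-\zeta_1^p-1\big)^{1/p}\asymp\zeta_1^{1-1/p},$$
so that $N_p(\zeta)=\zeta_1+\tau$. Differentiation, with Cauchy–Schwarz for the Hessian, gives
$$\begin{aligned}
\varphi_p(\zeta)&=\varepsilon(\tau-2)\ge2\varepsilon,\\
\nabla\varphi_p(\zeta)&=\varepsilon\big((\zeta_1/N_p)^{p-1}-1,\ (\zeta_2/N_p)^{p-1}\big)=O(\zeta_1^{-1+1/p}),\\
\nabla^2\varphi_p(\zeta)&\succeq\varepsilon N_p^{1-2p}I .
\end{aligned}\tag{7}$$

Take $p=2$, $\zeta_1=\sigma^2$ and $\tau=4+1/\log\sigma$. Then
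$$e=\frac{\varepsilon}{\sigma\log^2\sigma},\qquad\mu\gtrsim\sigma^{-6},\qquad\nabla\varphi_2(\zeta)=O(\sigma^{-1}),\qquad\nabla^j\varphi_2(\zeta)=O(\sigma^{-2})\quad(j\ge2).$$
Each application of $D$ improves the bounds on $e$ and on these derivatives by a factor $O(1/\sigma)$. Hence the pair is slow, and Lemma 3 applies. ∎

### 4.2 Case 2: a bounded set of minimizers

**Theorem 4.** *Let $\beta>0$ be constant.*

*(a) If $f\in\mathcal F_L$ has a bounded set of minimizers, then every regular initial state satisfies*
$$\mathbb Ef(X_t)=O(1/\log t),\qquad\min_{s\le t}\mathbb E\,G(X_s)=O(1/\log^2t).$$

*(b) There are $f\in\mathcal F_L\cap C^\infty(\mathbb R^3\setminus\{0\})$ with unique minimizer $0$, a state $\Psi_*$, and $c_0>0$ such that every initial state satisfies*
$$\liminf_{t\to\infty}\ \mathbb P\Big[f(X_t)\ge\frac1{\log t\,(\log\log t)^3},\ \ G(X_t)\ge\frac{c_0}{\log^2t\,(\log\log t)^3}\Big]\ge|\langle\Psi_*,\Psi_0\rangle|^2.$$

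*Proof.* (a) Convexity and boundedness of the set of minimizers give $\|x\|\le C(1+f(x))$. By Lemma 1, $\langle\|x\|^2\rangle$ and $M_x$ are therefore bounded. By (4) and (5),
$$x\cdot\nabla V_t\ge f-\beta L\|x\|\sqrt G .$$
Averaging the virial identity with $Z=x$ yields
$$\overline{\langle f\rangle}\le\bar K+C\,\overline{\langle G\rangle}^{1/2}+C2^{-j}.$$
Now $E_{j+1}\le\bar E\le\frac12\bar K+C\overline{\langle f\rangle}$, and $K$ is bounded. Together with (6), this gives
$$E_{j+1}^2\le C(E_j-E_{j+1}+2^{-j}).$$

The decreasing sequence $u_j=E_j+2^{1-j}$ thus satisfies $u_{j+1}^2\le C'(u_j-u_{j+1})$. The difference $1/u_{j+1}-1/u_j$ is at least $1/u_0$ if $u_{j+1}\le u_j/2$, and at least $1/(2C')$ otherwise. Hence $E_j=O(1/j)$, which proves the first bound.

The sum of (6) over $J\le j<2J$ is then $O(1/J)$. One of its terms is $O(1/J^2)$, which proves the second bound.

(b) Take $m=1$ and a smooth even function $\varphi$ equal to $\exp(-z^{-4})$ near $0$. Choose it so that $0<\varphi''\le\lambda$ away from $0$ and $\varphi''$ is constant outside a compact set. Put
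$$\epsilon=\frac1{\sigma\log^3\sigma},\qquad\zeta=(\log(1/\epsilon))^{-1/4}.$$
Then $\varphi(\zeta)=\epsilon$ and $e\sim\sigma^{-2}\log^{-3}\sigma$. Also,
$$\varphi'(\zeta)\sim4\sigma^{-1}(\log\sigma)^{-7/4}=o(\sqrt e),\qquad\varphi''(\zeta)\ge\epsilon$$
for large $t$. Every $\varphi^{(j)}(\zeta)$ is $\epsilon$ times a polynomial in $1/\zeta$, and each application of $D$ gains a factor $O(1/\sigma)$. The pair is slow, so Lemma 3 applies. ∎

### 4.3 Case 3: a decaying weight

Now let $\beta=\beta(t)\ge0$ be $C^1$ and nonincreasing. Define the worst-case ratio
$$\mathcal R(t)=\sup\frac{\mathbb Ef(X_t)}{\|\nabla\Psi_0\|^2+\|x\Psi_0\|^2},$$
where the supremum is over all dimensions, all $f\in\mathcal F_L$, and all regular initial states.

**Theorem 5.** *(a) There is $C=C(\alpha,\gamma,L,T_0,\beta(T_0))$ such that*
$$\mathcal R(t)\le\frac C{t^2}\exp\Big(\frac98L^3\int_{T_0}^ts\,\beta(s)^2\,ds\Big).$$

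*(b) Let $\beta(t)=\beta_0t^{-a}$ with $\beta_0>0$. If $a>1$, then $\mathcal R(t)=O(t^{-2})$. If $0\le a<1$, then $\liminf_{t\to\infty}\mathcal R(t)>0$, already in dimension four.*

**Remark 2.** Since $G\le2Lf$, any $a>1$ also gives the $O(t^{-2})$ gradient-norm rate of Leng and Shi on all of $\mathcal F_L$.

*Proof of (a).* We use the Lyapunov function of Leng and Shi, which in the gauge (3) reads
$$\mathcal E=\tfrac12\|(t\hat v+2x)\Phi\|^2+t^2\langle V_t\rangle=t^2E+2tM_x+2\langle\|x\|^2\rangle .$$
Lemma 1 gives $\dot{\mathcal E}\le2t\langle V_t-x\cdot\nabla V_t\rangle$. By (4) and (5),
$$V_t-x\cdot\nabla V_t\le-\frac G{2L}+\frac32\beta L\|x\|\sqrt G\le\frac98\beta^2L^3\|x\|^2 .$$

Let $\mathcal M(t)=\max\{2\|x\Psi_0\|^2,\ \sup_{s\le t}\mathcal E(s)\}$. By Lemma 1 and Cauchy–Schwarz,
$$\frac d{dt}\big(t^2\|x\Phi\|\big)=t\,\frac{\operatorname{Re}\langle x\Phi,(t\hat v+2x)\Phi\rangle}{\|x\Phi\|}\le t\sqrt{2\mathcal E}.$$
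Integration gives $2\|x\Phi(t)\|^2\le\mathcal M(t)$. Therefore
$$\mathcal M(t)\le\mathcal M(T_0)+\frac98L^3\int_{T_0}^ts\,\beta(s)^2\mathcal M(s)\,ds .$$
By (5), $\mathcal M(T_0)\le C(\|\nabla\Psi_0\|^2+\|x\Psi_0\|^2)$. Since $t^2\langle f\rangle\le\mathcal M(t)$, Grönwall's inequality proves (a). ∎

In part (b), the case $a>1$ follows from (a), and the case $a=0$ follows from Theorem 2. Appendix C treats $0<a<1$.

## 5 Conclusion and Future Work

Some hypothesis beyond smooth convexity is necessary for gradient-based QHD with constant $\beta>0$. Without one, the objective values need not converge to the minimum. With a bounded set of minimizers, the worst-case rate is logarithmic. A power-law weight decaying faster than $1/t$ restores acceleration.

These are worst-case results in continuous time. They do not bear on the experiments of Leng and Shi, which use $\beta=0$. Several questions remain:

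- How large is the overlap of $\Psi_*$ with a prescribed Gaussian? We have no lower estimate for it.
- Does $C^\infty$ regularity at the minimizer improve the rate in Theorem 4?
- For $0<a<1$, can one function and one state fail for all time? Our examples in this range depend on the time horizon.
- What is the exact rate at $a=1$? Theorem 5 gives $O(t^{-2+9L^3\beta_0^2/8})$.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- Bär, C. and Hanke, B. Local flexibility for open partial differential relations. *Comm. Pure Appl. Math.* 75, 2022.
- Cabot, A., Engler, H., and Gadat, S. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361, 2009.
- Chakrabarti, S., et al. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332, 2025.
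- Cook, J. M. Convergence to the Møller wave-matrix. *J. Math. and Phys.* 36, 1957.
- Hagedorn, G. A. Semiclassical quantum mechanics I. *Comm. Math. Phys.* 71, 1980.
- Hepp, K. The classical limit for quantum mechanical correlation functions. *Comm. Math. Phys.* 35, 1974.
- Herman, D., et al. Quantum simulation on Riemannian manifolds. arXiv:2610.03673, 2026.
- Kato, T. Integration of the equation of evolution in a Banach space. *J. Math. Soc. Japan* 5, 1953.
- Kato, T. Schrödinger operators with singular potentials. *Israel J. Math.* 13, 1972.
- Leng, J., Hickman, E., Li, J., and Wu, X. Quantum Hamiltonian Descent. arXiv:2303.01471, 2023.
- Leng, J. and Shi, B. Quantum optimization via gradient-based Hamiltonian descent. *ICML*, 2025. arXiv:2505.14670.
- Leng, J., et al. Quantum Hamiltonian Descent for non-smooth optimization. arXiv:2503.15878, 2025.
- Morteza, P. The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225, 2026a.
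- Morteza, P. Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924, 2026b.
- *Non-convexity and gradient errors in Nesterov dynamics: a Lyapunov approach with indefinite derivatives.* arXiv:2612.32513, 2026.
- Ochoa, D. E., Abdelgalil, M., and Poveda, J. I. On the instability of Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244, 2025.
- Ralston, J. V. On the construction of quasimodes associated with stable periodic orbits. *Comm. Math. Phys.* 51, 1976.
- Ryu, E. K. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.
- Su, W., Boyd, S., and Candès, E. J. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17, 2016.

## Appendix A. Proof of Lemma 1

We use two theorems of Kato.

- If $0\le V\in L^2_{\rm loc}$, then $-\Delta+V$ is essentially self-adjoint on $C_c^\infty$ (Kato, 1972).
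- A family of nonnegative self-adjoint operators that is strongly $C^1$ on a common domain $\mathcal D$ generates a unitary propagator. Solutions starting in $\mathcal D$ belong to $C(\mathcal D)\cap C^1(L^2)$ (Kato, 1953).

For $F\in\{f,V_t\}$, (4) and (5) give $\|\nabla F\|^2\le CF$. Hence, for $u\in C_c^\infty$,
$$\operatorname{Re}\langle-\Delta u,Fu\rangle=\int F\|\nabla u\|^2+\operatorname{Re}\int\bar u\,\nabla F\cdot\nabla u\ge-C\|u\|^2.\tag{8}$$
For $\mathsf h=\frac12\hat v^2+V_t$, it follows that
$$\|\mathsf hu\|^2\ge\tfrac14\|\hat v^2u\|^2+\|V_tu\|^2-Ct^{-6}\|u\|^2.\tag{9}$$
Thus $t^3\mathsf h$ is self-adjoint on the fixed domain $\mathcal D=\{u\in H^2:fu\in L^2\}$, and the propagator exists.

For any two solutions in $\mathcal D$, difference quotients give
$$\tfrac d{dt}\langle\Phi',\mathsf h\Phi\rangle=\langle\Phi',\dot{\mathsf h}\Phi\rangle .\tag{10}$$
Taking $\Phi'=\Phi$ proves the energy identity. Next, differentiate the expectation of $\|x\|^2/(1+\epsilon\|x\|^2)$. The square root of this expectation has derivative at most $\sqrt K$. Letting $\epsilon\to0$ shows that $\|x\Phi\|$ is locally bounded and that $\frac d{dt}\langle\|x\|^2\rangle=2M_x$.

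For a compactly supported field $Z$, integration by parts gives the virial identity, with the real part taken in its first term. For general $Z$, apply the time-integrated identity to $\chi(x/R)Z$, where $\chi$ is a cutoff. The first two derivatives of these fields are bounded uniformly in $R\ge1$, so dominated convergence applies as $R\to\infty$.

Finally, let $\beta$ be constant. By (10), $\mathsf h\Phi$ satisfies Duhamel's formula with the continuous source $\dot{\mathsf h}\Phi$. Since $\dot{\mathsf h}=-3\hat v^2/t-\omega f/t^2$, (8) gives
$$\tfrac d{dt}\|\mathsf h\Phi\|^2=2\operatorname{Re}\langle\mathsf h\Phi,\dot{\mathsf h}\Phi\rangle\le Ct^{-7}.$$
Thus $\|\mathsf h\Phi\|$ is bounded. By (9), so is $\|f\Phi\|$. ∎

## Appendix B. Proof of Lemma 3

Use cylindrical coordinates $x=(\rho\cos\theta,\rho\sin\theta,z)$. Put $q=(\rho,z)$, and let $\mathbf e$ be the unit vector in the $\rho$-direction of $q$-space. We will perturb the function
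$$f_0(x)=h(q)=\tfrac\lambda2\rho^2+\varphi(z).$$
All constructions below take place at sufficiently large times.

### B.1 The helix

We seek a trajectory of the form $\theta=\vartheta(t)$, $q=c(t)=(r(t),\zeta(t))$. Put
$$g=\nabla h(c)=(\lambda r,\nabla\varphi(\zeta)),\qquad\kappa=\lambda(1+\omega/t+9\lambda\beta),\qquad\kappa_\infty=\lim_{t\to\infty}\kappa .$$
Define $r$ by the energy balance
$$\big(\tfrac12D+3\big)\big(\kappa r^2+\|\dot\zeta\|^2\big)+\big(1+\tfrac\omega t\big)D[h(c)]+\tfrac\beta2D\|g\|^2=0.\tag{11}$$
This is a linear equation for $r^2$:
$$(\kappa-4\beta\lambda^2)\,D(r^2)+\big(3\kappa+\tfrac12D\kappa\big)r^2=\tilde e,\tag{12}$$
where
$$\tilde e=\big(1+\tfrac\omega t\big)e-\tfrac\beta2D\|\nabla\varphi(\zeta)\|^2-\big(\tfrac12D+3\big)\|\dot\zeta\|^2 .$$

By (H1)–(H3), $\tilde e\sim e$ and $D^k\tilde e=o(e)$ for $k\ge1$. Take any solution of (12). The ratio $r^2/e$ solves a stable linear equation in $\sigma$ with convergent coefficients, so it tends to $1/(3\kappa_\infty)$. In particular, the solution is eventually positive. Equation (12) and its derivatives then give, by induction,
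$$r^2\sim\frac e{3\kappa_\infty},\qquad D^kr=o(r)\quad(k\ge1).\tag{13}$$

Define $\vartheta$ by $\dot\vartheta=(\kappa-\dot r^2/r^2)^{1/2}$. Then $D^k(\dot\vartheta-\sqrt{\kappa_\infty})\to0$ for $k\ge0$, and the squared speed of the helix is $\kappa r^2+\|\dot\zeta\|^2$.

Next, define a vector $b(t)$ and a symmetric matrix $B(t)$ by
$$-\beta b=\ddot c+\frac3t\dot c+\Big(\frac{\dot r^2}r,\ \big[1+\tfrac\omega t+8\lambda\beta+\beta\nabla^2\varphi(\zeta)\big]\nabla\varphi(\zeta)\Big),\tag{14}$$
$$B=8\lambda I+\frac{bg^\top+gb^\top}{\|g\|^2}-\frac{(b\cdot g)\,gg^\top}{\|g\|^4}.$$
By (H1)–(H3) and (13), $D^kb=o(r)$. Hence $D^k(B-8\lambda I)\to0$ for every $k\ge0$.

Put $H=\nabla^2h(c)+B$. Since $Bg=8\lambda g+b$, equation (14) is equivalent to
$$\ddot c+\tfrac3t\dot c-\dot\vartheta^2r\,\mathbf e+\big(1+\tfrac\omega t+\beta H\big)g=0.\tag{15}$$

### B.2 The convex function

Set $W(s)=s^{-1.1}$ and $w(s)=s^{-1.3}$. These widths satisfy
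$$W=o(e/s),\qquad \frac wW+\frac W{r^2}=o(\mu).\tag{16}$$
Also, $\|\dot c\|=o(r)$. Consider the tube with coordinates $(s,n)$ given by
$$\theta=\vartheta(s),\qquad q=c(s)+n,\qquad s>t_1,\quad\|n\|<W(s).$$

**The tube is embedded for large $t_1$.** Suppose that $s'>s$ give the same angle modulo $2\pi$. Then $s'-s$ is bounded below. By convexity of $\varphi$,
$$e(s)/s\lesssim\varphi(\zeta(s))-\varphi(\zeta(s'))\le\|\nabla\varphi(\zeta(s))\|\,\|\zeta(s)-\zeta(s')\|.$$
Since $\nabla\varphi(\zeta)\to0$, (16) gives $\|c(s)-c(s')\|>2W(s)$.

**The perturbation.** Fix a smooth convex function $\Lambda$ with bounded gradient, $\nabla^2\Lambda\preceq I$, and $\Lambda(u)=\|u\|^2/2$ on the unit ball. Fix smooth cutoffs with values in $[0,1]$ as follows:

- $\chi$ is compactly supported in the open unit ball and equals $1$ on the ball of radius $1/2$.
- $\chi_0$ vanishes on $(-\infty,3/2]$ and equals $1$ on $[2,\infty)$.

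Define $f=f_0+P$, where $P=0$ outside the tube and, inside it,
$$P=\chi_0(s/t_1)\,\chi(n/W)\,Q,\qquad Q(s,n)=w^2\Lambda\big(B(s)^{1/2}n/w\big).$$

**Convexity.** On the tube, with constants independent of $t_1$,
$$Q=O(wW),\qquad Q_n=O(w),\qquad 0\preceq Q_{nn}\preceq B,$$
$$Q_s=O(wW/s),\qquad Q_{sn}=O(W/s),\qquad Q_{ss}=O(W^2/s^2).$$
Consequently $P_{nn}=\chi_0\chi Q_{nn}+O(w/W)$. The function $P$ and its other derivatives of order at most two are $O(W)$.

As functions of $x$, the coordinates satisfy
$$\nabla s=O(1/r),\qquad \nabla^2s,\ \nabla^2n=O(1/r^2),\qquad\nabla n=\nabla q-\dot c\otimes\nabla s=\nabla q+o(1),$$
and $\nabla q$ has orthonormal rows. By the chain rule and (16),
$$-o(\mu)I\preceq\nabla_x^2P\preceq(8\lambda+o(1))I .$$
On the tube, $(\mu-O(W))I\preceq\nabla^2f_0\preceq\lambda I$. Hence $0\preceq\nabla^2f\preceq LI$ there, once $t_1$ is large.

If $\zeta\to\infty$, the turns of the tube are locally finite, so $f$ is $C^\infty$. If $\zeta\to0$, they accumulate only at the origin, where $P$ and $\nabla_xP$ tend to zero. In that case $f$ is $C^1$. Convexity and the Lipschitz bound hold on segments avoiding the origin, and hence everywhere by continuity.

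Since $P\ge0$ and $P$ vanishes on the axis $\rho=0$, the functions $f$ and $f_0$ have the same zeros. Thus $f\in\mathcal F_L$ has the stated minimizers and regularity.

**The helix solves (4).** In the *core* of the tube, where $s>2t_1$ and $\|B^{1/2}n\|<w$, we have
$$f=h(q)+\tfrac12n^\top B(s)n.\tag{17}$$
On the helix, therefore, $f=h(c)$, $\partial_\theta f=0$, $\nabla_qf=g$ and $\nabla_q^2f=H$. By (15), the $q$-components of $\ddot x+\frac3t\dot x+\nabla V_t$ vanish. By (11), this vector is orthogonal to $\dot x$. Since $r\dot\vartheta\ne0$, it is zero.

### B.3 Linear stability

Write the momenta as $p_\theta=t^3\ell$ and $p_q=t^3v$. The classical Hamiltonian is
$$t^3\big(\tfrac12\|v\|^2+U\big),\qquad U=\frac{\ell^2}{2\rho^2}+V_t,\tag{18}$$
and its equations are
$$\dot\theta=U_\ell,\qquad\dot\ell=-3\ell/t-U_\theta,\qquad\dot q=v,\qquad\dot v=-3v/t-\nabla_qU .$$
On the helix, $\ell=\dot\vartheta r^2$. We measure deviations from the helix by
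$$Y=(\delta\theta/t,\ \delta\ell),\qquad\eta=\delta q,\qquad\nu=\delta v .$$

**Lemma 6.** *Every solution of the linearized equations satisfies $\|(Y,\eta,\nu)\|\le t^{-3/2+o(1)}$.*

*Proof.* By (17), in the part of the core where $|s-t|\le1$,
$$(t\partial_t)^i(t\partial_\theta)^j\nabla_q^kV_t=\tilde O(1)\qquad(i,j,k\ge0).\tag{19}$$
For the summand $\frac\beta2\rho^{-2}(\partial_\theta f)^2$ of $V_t$, the same derivatives are $\tilde O(t^{-2})$.

Write the Hessian of $U$ in the variables $(Y,\eta)$, evaluated on the helix, as
$$\begin{pmatrix}\mathsf N&\mathsf C^\top\\ \mathsf C&\mathsf A\end{pmatrix}.$$
Its entries and all their $D$-derivatives are $\tilde O(1)$. We have
$$\mathsf A=3\dot\vartheta^2\mathbf e\mathbf e^\top+(1+\omega/t)H+\beta H^2+\beta\nabla^3h(c)[g]+\tilde O(t^{-2}).$$
Since $H\to\operatorname{diag}(9\lambda,8\lambda I)$, (H3) and the bounds on $B$ give
$$\mathsf A\to\operatorname{diag}\big(12\kappa_\infty,\ 8\lambda(1+8\lambda\beta)I\big),\qquad D\mathsf A\to0.\tag{20}$$

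**The Schur complement.** We compute $S=\mathsf N-\mathsf C^\top\mathsf A^{-1}\mathsf C$ using $n$ in place of $q$. This change of variables transforms the Hessian by a shear, which preserves $S$. It also adds $t^2\nabla_qU\cdot\partial_\theta^2c$ to the first diagonal entry. That term is $\tilde O(t^{-2})$, because $\nabla_qU=-\ddot c-3\dot c/t$ on the helix.

At $n=0$, with $r,c,g,H$ evaluated at $s$,
$$U=\frac{\ell^2}{2r^2}+\Big(1+\frac\omega t\Big)h(c)+\frac\beta2\|g\|^2,\qquad\nabla_nU=-\frac{\ell^2}{r^3}\mathbf e+\Big(1+\frac\omega t+\beta H\Big)g .$$
Hold $t,\ell,n$ fixed, and let $D_s=s\partial_s$. At $s=t$,
$$t\partial_\theta=\dot\vartheta^{-1}D_s,\qquad t^2\partial_\theta^2=\dot\vartheta^{-2}\big(D_s^2-(1+o(1))D_s\big).$$
The term $\varphi(\zeta(s))$ contributes $(1+o(1))e/\kappa_\infty$ to $t^2U_{\theta\theta}$. By (13) and (H3), all other terms contribute $o(r^2)$. The same estimates give
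$$t^2U_{\theta\theta}=(3+o(1))r^2,\qquad tU_{\theta\ell}=o(1),\qquad U_{\ell\ell}=r^{-2},$$
$$t\nabla_nU_\theta=o(r),\qquad\nabla_nU_\ell=-2\dot\vartheta\,\mathbf e/r .$$
Together with (20), this yields
$$S_{11}=(3+o(1))r^2,\qquad S_{12}=o(1),\qquad S_{22}=\big(\tfrac23+o(1)\big)r^{-2}.\tag{21}$$

**Decoupling.** Put
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mathsf M=\operatorname{diag}(-1,-3)+JS,\qquad\xi=\eta+\mathsf A^{-1}\mathsf CY .$$
With $\mathsf Q=D(\mathsf A^{-1}\mathsf C)+\mathsf A^{-1}\mathsf C\mathsf M$, the linearized equations are
$$t\dot Y=\mathsf MY+J\mathsf C^\top\xi,\qquad\dot\xi=\nu+\frac{\mathsf QY+\mathsf A^{-1}\mathsf CJ\mathsf C^\top\xi}t,\qquad\dot\nu=-\mathsf A\xi-\frac3t\nu .$$
Set
$$\tilde Y=\operatorname{diag}(1,r^{-2})\big(Y+t^{-1}J\mathsf C^\top\mathsf A^{-1}\nu\big),\qquad\tilde\nu=\nu+t^{-1}\mathsf QY .$$
The map $(Y,\eta,\nu)\mapsto(\tilde Y,\xi,\tilde\nu)$ and its inverse have norm $\tilde O(1)$. By (13) and (21), up to linear terms with coefficients $\tilde O(t^{-2})$,
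$$\dot{\tilde Y}=\frac{\mathsf M_\infty+o(1)}t\tilde Y,\qquad\dot\xi=\tilde\nu+\frac{\mathsf A^{-1}\mathsf CJ\mathsf C^\top}t\xi,\qquad\dot{\tilde\nu}=-\mathsf A\xi-\frac3t\tilde\nu .$$
The limit matrix satisfies $\mathsf M_\infty^\top\Pi+\Pi\mathsf M_\infty=-4\Pi$, where
$$\mathsf M_\infty=\begin{pmatrix}-1&2/3\\-3&-3\end{pmatrix},\qquad\Pi=\begin{pmatrix}3&1\\1&2/3\end{pmatrix}\succ0 .$$

For large $t$, the quantity
$$\mathcal N=\tilde Y^\top\Pi\tilde Y+\|\tilde\nu\|^2+\xi^\top\mathsf A\xi+\tfrac3t\,\xi\cdot\tilde\nu$$
is comparable to $\|(\tilde Y,\xi,\tilde\nu)\|^2$. Since $\mathsf CJ\mathsf C^\top$ is skew-symmetric and $D\mathsf A\to0$,
$$t\dot{\mathcal N}=-4\tilde Y^\top\Pi\tilde Y-3\big(\|\tilde\nu\|^2+\xi^\top\mathsf A\xi\big)+o(\mathcal N)\le-(3-o(1))\mathcal N .$$
Hence $\mathcal N\le t^{-3+o(1)}$. ∎

### B.4 The trapped quantum state

Locally, the substitution $\Phi=\rho^{-1/2}\psi$ is an isometry to $L^2(d\theta\,dq)$. It turns the Hamiltonian in (3) into
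$$\mathcal H=-\frac1{2t^3}\Big(\Delta_q+\frac{\partial_\theta^2}{\rho^2}+\frac1{4\rho^2}\Big)+t^3V_t .$$

**A Gaussian solution.** Let $\mathcal H_2(t)$ be the quantization of the second-order Taylor polynomial of (18) at the helix, acting on $L^2(\mathbb R_\theta\times\mathbb R_q^{1+m})$. There is no ordering ambiguity, because $\rho$ commutes with $\hat p_\theta$. Fix a large time $t_2$, and let $\psi$ solve $i\partial_t\psi=\mathcal H_2\psi$ with a normalized Gaussian as its value at $t_2$. It remains Gaussian for all time.

Since $\mathcal H_2$ is quadratic, the Heisenberg evolution of the deviation operators $(\hat Y,\hat\eta,\hat\nu)$ is exactly the linearized classical flow. By Lemma 6, each of these operators at time $t$ is a linear combination of those at time $t_2$, with coefficients at most $t^{-3/2+o(1)}$. Therefore any product $\mathcal P_k$ of $k$ deviation operators satisfies
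$$\|\mathcal P_k\psi(t)\|\le t^{-3k/2+o(1)}.\tag{22}$$

**Localization.** Let $\chi_t=\chi\big(t^{1.4}(Y_1,\eta)\big)$, where $\chi$ is a cutoff as in B.2, now on $\mathbb R^{2+m}$. On its support,
$$|\theta-\vartheta(t)|\le t^{-0.4},\qquad\|q-c(t)\|\le t^{-1.4},\qquad\|n\|=\tilde O(t^{-1.4})=o(w).$$
Thus the support lies in the core and in a single cylindrical chart. It follows that
$$\Phi_{\rm app}=\rho^{-1/2}\chi_t\psi$$
is a well-defined function in $C_c^\infty(\mathbb R^{2+m})$.

Apply (22) with arbitrarily large $k$. It shows that the $L^2$ norms of $\psi$ and $\nabla\psi$ on $\{\chi_t\ne1\}$ decay faster than every power of $t$. Hence $\|\Phi_{\rm app}\|\to1$. Every term of $(i\partial_t-\mathcal H)(\chi_t\psi)$ in which a derivative falls on $\chi_t$ has the same rapid decay, since its coefficients are polynomially bounded.

The remaining term is $\chi_t(\mathcal H_2-\mathcal H)\psi$. By (19) and Taylor's theorem, on the support of $\chi_t$,
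$$\mathcal H-\mathcal H_2=t^3\sum_{j=0}^2R_j\,\hat Y_2^{\,j}-\frac1{8t^3\rho^2},\qquad|R_j|=\tilde O\big(\|(Y_1,\eta)\|^{3-j}\big),$$
where the $R_j$ are multiplication operators. By (22),
$$\|(i\partial_t-\mathcal H)(\chi_t\psi)\|\le t^{3-9/2+o(1)}=t^{-3/2+o(1)}.$$

**Passing to infinite time.** This bound is integrable. If $\mathcal U$ is the propagator of (3), Duhamel's formula shows that $\mathcal U(T_0,t)\Phi_{\rm app}(t)$ converges to a unit vector $\Phi_*$. Put $\Psi_*=e^{-i\alpha T_0^3f}\Phi_*$. For every initial state, Cauchy–Schwarz and unitarity give
$$\mathbb P\big[X_t\in\operatorname{supp}\Phi_{\rm app}(t)\big]\ge\frac{|\langle\Phi_{\rm app}(t),\Phi(t)\rangle|^2}{\|\Phi_{\rm app}(t)\|^2}\longrightarrow|\langle\Psi_*,\Psi_0\rangle|^2 .$$
On this support, (17) gives
$$f\ge\varphi(\zeta(t))+\tfrac\lambda2r(t)^2-O(t^{-1.4}),\qquad\|\nabla f\|\ge\lambda r(t)-\tilde O(t^{-1.4}).$$
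Since $r^2\sim e/(3\kappa_\infty)$ and $1/e=\tilde O(1)$, Lemma 3 follows. ∎

## Appendix C. Proof of Theorem 5(b) for $0<a<1$

**A classical trajectory.** Choose an even $p$ such that $\delta=1/p$ satisfies $3\delta<1-a$. Use $\varphi_p$ and the path in (7), with
$$\zeta_1=t^{1-\delta},\qquad\tau=4+t^{-\delta}.$$
Then $e=\varepsilon\delta t^{-\delta}$, and $\mu$ is bounded below by a negative power of $t$. For every $k\ge0$,
$$D^k\zeta=O(t^{1-\delta}),\qquad D^k[\nabla\varphi_p(\zeta)]=O(t^{-1+2\delta}).$$

Repeat the definitions of B.1 with $\beta=\beta(t)$. Now $\kappa\to\lambda$ and $De=-\delta e$, and again $\tilde e\sim e$. Equation (12) gives
$$r^2\sim\frac e{(3-\delta)\lambda},\qquad D^kr=O(r).$$
In particular, $\dot\vartheta\to\sqrt\lambda$ and $\|\dot c\|=O(t^{-\delta})=o(r)$. By (14),
$$D^kb=O(t^{a-1+2\delta})=o(r),$$
so $D^k(B-8\lambda I)\to0$.

Choose $W=s^{-j}$ and $w=s^{-2j}$, with $j$ large enough that (16) holds. The argument of B.2 now applies without further change. It gives $f\in\mathcal F_L\cap C^\infty(\mathbb R^4)$ and a solution $x(t)$ of (4) with $f(x(t))\ge2\varepsilon$ for all large $t$. The force is smooth and grows at most linearly, so this solution extends back to $T_0$.

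**Transfer to the quantum dynamics.** We use Hepp's classical-limit argument. Fix a large $T$. For $R\ge1$, the function $f_R(x)=R^2f(x/R)$ belongs to $\mathcal F_L$. Its potential in (3) is $R^2V_t(x/R)$, and $Rx(t)$ is a classical trajectory for it.

Let $\Phi(T_0)$ be the unit-width Gaussian with mean position $Rx(T_0)$ and mean momentum $RT_0^3\dot x(T_0)$. By (5), the corresponding state $\Psi_0$ satisfies
$$\|\nabla\Psi_0\|^2+\|x\Psi_0\|^2\le C_0R^2,$$
where $C_0$ is independent of $R$ and $T$.

Replace the potential by its second-order Taylor polynomial at $Rx(t)$. The Hessian of this polynomial is independent of $R$. The resulting solution is therefore a Gaussian centered at $Rx(t)$, whose centered moments do not depend on $R$.

Since $V_t$ is smooth and grows at most quadratically, the Taylor remainder is at most $C_T\|x-Rx(t)\|^3/R$ for all $x$ and all $t\in[T_0,T]$. By Duhamel's formula, the true solution differs from this Gaussian by $O_T(1/R)$ in $L^2$. Hence $X_T/R\to x(T)$ in probability as $R\to\infty$. Since $f\ge0$,
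$$\mathcal R(T)\ge\liminf_{R\to\infty}\frac{\mathbb Ef_R(X_T)}{C_0R^2}\ge\frac{f(x(T))}{C_0}\ge\frac{2\varepsilon}{C_0}.\qquad∎$$
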